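# Distributed Linear Programming Beyond Positivity: With Short Messages, Rounds Grow Exponentially with Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartal, Byers, and Raz [*SIAM J. Comput.*, 33 (2004), pp. 1261–1279] showed that agents exchanging short messages can approximate any positive linear program in polylogarithmically many rounds, and asked for fast algorithms for general linear programs. We determine how far their result extends, in terms of the *depth* $d$ of the constraint matrix. This is the length of the longest chain of variables in which each member has a negative coefficient in a row where the next has a positive one. Positive programs have depth 1.

Consider nondegenerate programs of size $N$ with nonnegative capacities and benefits, whose nonzero entries lie in a polynomial range. For fixed $d\ge2$ and $\epsilon$, we prove that a feasible $(1+\epsilon)$ approximation can be computed in $O(\log^{2d}N)$ rounds, and that $\Omega((\log N/\log\log N)^{2d-3})$ rounds are necessary with messages of polylogarithmic size. The complexity is $(\log N)^{\Theta(d)}$ for all $2\le d\le(\log N)^{0.99}$. At depth $O(\log N)$, polynomially many rounds are necessary, even if the algorithm is randomized, may violate every constraint by a factor of 2, and may lose a small power of $N$ in the objective. The lower bounds are unconditional. They are caused by bandwidth: with unbounded messages, $O(d^2\log N)$ rounds suffice.

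**Key words.** linear programming, distributed algorithm, primal-dual, round complexity, pointer chasing

**AMS subject classifications.** 68W15, 68W25, 68Q17, 90C05

## 1. Introduction

In a positive linear program (LP), activities only consume resources. Flow control is the standard example: each connection uses bandwidth along a fixed route. In many allocation problems, however, one activity produces what another consumes. A server may merge two streams and feed the result to further connections, or a plant may turn materials into parts. The constraint matrix then has entries of both signs. We ask how much communication these entries cost when no agent sees the whole program.

Papadimitriou and Yannakakis [20] studied positive LPs whose variables are set by agents that cannot communicate. Bartal, Byers, and Raz [3] placed an agent at every variable and every constraint, and let neighboring agents exchange short messages in rounds. They obtained a $(1+\epsilon)$ approximation in polylogarithmically many rounds. They left two problems open: lower bounds for positive LPs, and fast approximation algorithms for general LPs.

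Much is now known about the positive case. Kuhn, Moscibroda, and Wattenhofer [11] proved a lower bound of $\Omega(\sqrt{\log N/\log\log N})$ rounds, and an upper bound of $O(\log N/\epsilon)$ rounds with unbounded messages. The dependence on $\epsilon$ of parallel solvers in the line of Luby and Nisan [12] was improved in [2, 13], and recently reached $1/\epsilon$ (see [8]).

Fast algorithms beyond this case address particular families. Young gave parallel algorithms for mixed packing and covering [21] and for facility location [22]. Bernstein, Gupta, and Wang [4] recently solved mixed packing and covering in polylogarithmically many rounds with short messages. Cohen [5] approximated maximum flow in acyclic networks in parallel time polynomial in their depth and $\log N$. Polynomial round lower bounds are known when the error must be polynomially small [1], or when the objective is a minimum over the whole network [7]. These results leave open whether general LPs can be approximated in polylogarithmically many rounds at constant relative accuracy.

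The question needs some care. The program $\max y_n$ subject to $y_n\le\dots\le y_1\le b_1$ requires $\Omega(n)$ rounds simply because $b_1$ is far from $y_n$. There are two natural ways to remove this obstacle. One is to bound the length $d$ of such chains, which we call the depth. The other is to tolerate a relative error in each constraint, as is customary for mixed packing and covering. We show that under either convention, with coefficients and solutions of bounded magnitude, distance is no longer an obstacle.

Our main result determines the cost of depth when messages are short. For fixed $d$ and $\epsilon$, the round complexity is
$$(\log N)^{2d\pm O(1)},$$
with an exponent between $2d-3-o(1)$ and $2d$. Thus the polylogarithmic guarantee of [3] extends to every constant depth, and it fails as soon as the depth is allowed to grow. At logarithmic depth the lower bound becomes polynomial, and it survives a factor 2 violation of every constraint. In the distributed model of [3], the problem of fast algorithms for general LPs therefore has a negative answer under both conventions.

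The algorithm follows the pattern of [3, 12, 21]: variables only increase, and they respond to prices that rise steeply with load. As in [2, 13], the dual solution is an average of prices. Two further ingredients handle negative entries. The first is a potential based on the ratio of demand to supply. The second is a separation of speeds, in which each level of suppliers moves faster than its consumers by a factor of about $\log^2N$.

The lower bound shows that this factor is essentially necessary. We encode pointer chasing so that nearly every layer of variables, and nearly every layer of constraints, multiplies the number of pointers followed by about $\log N/\log\log N$. Reductions from communication problems across a small cut are standard [6], and pointer chasing was used in this way in [15]. The recursive subdivision of a computation goes back to Nepomnjaščiĭ [16] and appears in refereed games [9]. We also use the polynomial set systems of [18]. The work lies in making the recursion sound for fractional solutions while passing the inputs through a cut much smaller than the inputs themselves.

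Section 2 states the results and analyzes the algorithm in centralized form. Section 3 defines the distributed model and proves the distributed upper bounds. Section 4 proves the lower bound.

## 2. Approximation algorithms for bounded depth

We consider the following pair of programs, where $A$ is an $m\times n$ matrix.

$$\begin{array}{ll}
\underline{\text{PRIMAL}} & \underline{\text{DUAL}}\\
\max\ c^Ty\qquad\qquad & \min\ b^Tx\\
Ay\le b & A^Tx\ge c\\
y\ge0 & x\ge0
\end{array}$$

The *size* $N$ is $m+n$ plus the number of nonzero entries of $A$. Write $A=A^+-A^-$ for the split into positive and negative parts, and split $b$ in the same way. Variable $j$ is a *consumer* of row $i$ if $a_{ij}>0$, and a *supplier* of row $i$ if $a_{ij}<0$.

The program has *depth* at most $d$ if its variables can be given levels $\ell(j)\in\{1,\dots,d\}$ so that, in each row, every supplier has a lower level than every consumer. We may assume $d\le n$. The program is in *standard form with bound $\gamma$* if:

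1. $b\ge0$, $c\ge0$, and $c\ne0$;
2. every row and every column of $A$ has a positive entry, and every row has a supplier or has $b_i>0$;
3. $N\le\gamma$, and all nonzero entries of $A,b,c$ have absolute value in $[1/\gamma,\gamma]$.

Condition 2 is the nondegeneracy assumption. It excludes vacuous rows, variables that can grow for free, and variables forced to zero. Positive LPs have depth 1, and the facility location LP is the dual of a program of depth 2. A variable may consume and supply any number of rows.

For $\rho\ge1$ and $\eta\ge0$, a vector $y\ge0$ is a *$(\rho,\eta)$-relaxed solution* if
$$(A^+y+b^-)_i\le\rho\,(A^-y+b^+)_i+\eta\qquad\text{for all }i.$$
This is a form of the entrywise backward error of Oettli and Prager [19].

### 2.1. Overview of results

The models in the following statements are defined in section 3.

**THEOREM 1.** *Let $0<\epsilon\le1$. For programs in standard form with bound $\gamma$ and depth at most $d$, there is a deterministic algorithm in the broadcast model that computes feasible primal and dual solutions $\hat y,\hat x$ with $b^T\hat x\le(1+\epsilon)c^T\hat y$. It assumes that $d,\gamma,\epsilon$ are known to all agents, uses messages of $O(\log(d/\epsilon)+\log\log\gamma)$ bits, and takes at most*
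$$\frac1\epsilon\left(\frac{Cd^2\log(\gamma/\epsilon)}{\epsilon}\right)^{2d}$$
*rounds, where $C$ is an absolute constant.*

**THEOREM 2.** *Let $d,K\ge2$ and $\alpha,B\ge1$ be integers, and put $T=K^{2d-3}$. There is a family of programs of depth $d$ and common size $N\le(\alpha BT)^{O(K)}$, in standard form with bound $N$, with the following properties.*

1. *The programs share a matrix $A$ with entries in $\{0,\pm1\}$ and an objective $c$ with entries in $\{0,1\}$. They differ only in $b$.*
2. *Suppose that a randomized algorithm with $B$-bit messages outputs, on each program and with probability at least $2/3$, a $(2,1/N)$-relaxed solution of value at least $\mathrm{OPT}/\alpha$. Then it takes at least $T/4$ rounds, even in the strong model.*

**COROLLARY 3.** *Fix $0<\epsilon\le1$ and a message size between $\log N$ and a fixed power of $\log N$. Let $r(N,d)$ be the number of rounds needed for a feasible $(1+\epsilon)$ approximation of programs of depth at most $d$ in standard form with bound $N$.*

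1. *For fixed $d\ge2$, $r(N,d)$ is $\Omega((\log N/\log\log N)^{2d-3})$ and $O(\log^{2d}N)$.*
2. *For $2\le d\le(\log N)^{0.99}$, $r(N,d)=(\log N)^{\Theta(d)}$.*

*Moreover, for some constant $\kappa>0$, there are programs of size at most $N$ and depth $O(\log N)$ on which finding a $(2,1/N)$-relaxed solution of value at least $\mathrm{OPT}/N^\kappa$ takes $\Omega(N^\kappa)$ rounds with $N^\kappa$-bit messages.*

*Proof of Corollary 3.* The upper bounds follow from Theorem 1. For the lower bounds in parts 1 and 2, take $\alpha=2$ and $K\le\log N$ in Theorem 2. Then $\log(\alpha BT)=O(d\log\log N)$, so the size is at most $N$ for some $K=\Omega(\log N/(d\log\log N))$. For the last statement, take $K=2$ and $\alpha=B=T$, with $d$ as large as the size bound permits. □

Replacing the bound $N$ by a fixed power of $N$ does not change these estimates. The last theorem shows that the lower bound is due to message size.

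**THEOREM 4.** *With messages of unbounded size, the following can be computed deterministically, provided that the parameters are known to all agents.*

1. *Let $0<\mu\le1$ and $Z\ge\max(N,100/\mu)$. Consider an LP with arbitrary signs and no depth restriction. If its entries have absolute value at most $Z$ and it has an optimal solution in $[0,Z]^n$, then an $(e^\mu,1/Z)$-relaxed solution of value at least $\mathrm{OPT}$ can be found in $O(\log Z/\mu)$ rounds.*
2. *For the programs of Theorem 1, a feasible primal $(1+\epsilon)$ approximation can be found in $O(d^2\log(\gamma/\epsilon)/\epsilon)$ rounds.*

### 2.2. Description of the algorithm

Replace $\gamma$ by $100d\gamma/\epsilon$. The new $\log\gamma$ is $O(\log(\gamma/\epsilon))$ in terms of the old value. Set
$$\mu=\frac{\epsilon}{100d},\qquad \Lambda=\gamma^4,\qquad R=\Lambda^{d+1},\qquad L=\ln R,$$
$$p=\lceil 5L/\mu\rceil,\qquad H=\frac{32Lp}{\mu},\qquad \delta_\ell=\frac{\mu}{pH^{\ell-1}},\qquad S=\left\lceil\frac{8L}{\mu\delta_d}\right\rceil.$$
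Then $\gamma\ge1/\mu\ge100$ and $R\ge\gamma^8$, so $p+1\le R$. We write $\xi=e^{-\mu p}$ and note that $\xi\le R^{-5}$.

The algorithm keeps a vector $y$ and a clock $t$, which releases the capacities gradually. The *demand*, *supply*, and *load* of row $i$ are
$$a_i=(A^+y)_i,\qquad s_i=e^{6\mu}(A^-y+tb)_i,\qquad r_i=a_i/s_i.$$
At prices $x$, the *cost* and *income* of variable $j$ are
$$C_j(x)=\sum_i a^+_{ij}x_i,\qquad G_j(x)=\sum_i a^-_{ij}x_i.$$
The $j$th dual constraint reads $C_j(x)\ge c_j+G_j(x)$.

> **Initialize.** Set $y_j=\Lambda^{-\ell(j)}/R^2$ for all $j$, and $t=\mu$.
>
> **For** $\tau=0,\dots,S-1$:
>
> 1. For each row $i$, let $x_i^\tau$ be $r_i^p$ rounded down to an integer power of $e^\mu$.
> 2. Call $j$ *profitable* if $C_j(x^\tau)<e^\mu(c_j+G_j(x^\tau))$. Multiply each profitable $y_j$ by $e^{\delta_{\ell(j)}}$.
> 3. Increase $t$ by $1/S$.
>
> **Output** $\hat y_j=e^{-8\mu\ell(j)}y_j$ and $\hat x_i=\bar x_i+\xi\Lambda^{d+1-\lambda(i)}$. Here $\bar x=\frac1S\sum_\tau x^\tau$, and $\lambda(i)$ is the least level of a consumer of row $i$.

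FIG. 1. *The approximation algorithm for depth $d$.*

Each variable is profitable in only a small fraction of the iterations. For a positive LP this suffices, because a dual constraint can be violated by at most the fixed amount $c_j$. With negative entries, a brief spike in the income $G_j$ could dominate its average. The speeds $\delta_\ell$ prevent this. The income of $j$ rises only when variables of higher level move, and they move slowly.

### 2.3. Analysis of the algorithm

We begin with two facts about standard form. Both use the observation that every supplier of row $i$ has level at most $\lambda(i)-1$.

**FACT 5.** *If $y$ is $(\rho,\eta)$-relaxed, then $y'_j=\rho^{-\ell(j)}y_j$ satisfies $(Ay')_i\le b_i+\eta$ for all $i$.*

*Proof.* With $\lambda=\lambda(i)\ge1$,
$$(A^+y')_i\le\rho^{-\lambda}(A^+y)_i\le\rho^{1-\lambda}(A^-y+b)_i+\eta\le(A^-y'+b)_i+\eta.\qquad\square$$

**FACT 6.** *Every feasible $y$ has $y_j\le\Lambda^{\ell(j)}$. The vector $u_j=\Lambda^{-\ell(j)}$ satisfies*
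$$(A^+u)_i\le\gamma^2\Lambda^{-\lambda(i)},\qquad (A^-u+b)_i\ge\gamma^3\Lambda^{-\lambda(i)}.$$
*In particular, $(Au)_i\le b_i-1/R$ for all $i$, and $\mathrm{OPT}\ge1/R$.*

*Proof.* For the first statement, use induction on the level. Any row that $j$ consumes gives $y_j/\gamma\le\gamma+\gamma^2\Lambda^{\ell(j)-1}$, and hence $y_j\le\Lambda^{\ell(j)}$.

Row $i$ has at most $\gamma$ consumers, each with coefficient at most $\gamma$. This gives the upper bound. The row has $b_i\ge1/\gamma$, or a supplier whose coefficient has absolute value at least $1/\gamma$. In both cases $(A^-u+b)_i\ge\gamma^{-1}\Lambda^{1-\lambda(i)}$. Finally, $c^Tu\ge\Lambda^{-d}/\gamma\ge1/R$. □

The analysis uses the potential
$$\Phi=\frac1{p+1}\sum_i\frac{a_i^{p+1}}{s_i^p}=\frac1{p+1}\sum_i a_ir_i^p.$$
By Fact 6 and $\mu\ge R^{-2}$, all initial loads are at most $1/\gamma$. The initial demands sum to at most 1, and demands never decrease. Hence
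$$x_i^0\le\xi,\qquad \Phi_0\le\xi,\qquad\text{and}\qquad a_i\ge R^{-3}\ \text{at all times},\tag{1}$$
where $\Phi_0$ is the initial potential. We write $\Delta$ for the change during one iteration.

**LEMMA 7.** *In an iteration with prices $x$,*
$$\Delta\Phi\le e^{3\mu}\left(c^T\Delta y-\frac{b^Tx}{S}\right)+\xi\sum_i\Delta s_i.$$

*Proof.* Move $(y,t)$ along the segment from its old value to its new value. Each $y_j$ grows by a factor of at most $e^{\mu/p}$. So does $t$, because $1/(St)\le1/(S\mu)\le\delta_d\le\mu/p$. Thus $a_i$ and $s_i$ each grow by a factor in $[1,e^{\mu/p}]$. Allowing for the rounding of $x_i$, we have along the whole segment
$$e^{-\mu}x_i\le r_i^p\le e^{2\mu}x_i.$$

It follows that $\partial\Phi/\partial a_i=r_i^p\le e^{2\mu}x_i$. Also,
$$-\frac{\partial\Phi}{\partial s_i}=\frac p{p+1}r_i^{p+1}\ge e^{-2\mu}(r_i^p-\xi)\ge e^{-3\mu}x_i-\xi.$$
The first inequality holds when $r_i\ge e^{-\mu}$ because $p/(p+1)\ge e^{-\mu}$. It holds when $r_i<e^{-\mu}$ because its right side is then negative.

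Integrating, and substituting $\Delta s=e^{6\mu}(A^-\Delta y+b/S)$, we obtain
$$\Delta\Phi\le e^{2\mu}\sum_j\Delta y_j\bigl(C_j(x)-e^\mu G_j(x)\bigr)-e^{3\mu}\frac{b^Tx}S+\xi\sum_i\Delta s_i.$$
If $\Delta y_j>0$, then $j$ is profitable, so $C_j(x)-e^\mu G_j(x)<e^\mu c_j$. □

Summing Lemma 7 and using (1), we find that after any number $k$ of iterations,
$$\Phi+\frac{e^{3\mu}}S\sum_{\tau<k}b^Tx^\tau\le e^{3\mu}c^Ty+\xi\Bigl(1+\sum_i s_i\Bigr).\tag{2}$$

### 2.4. Feasibility

As in [3], the primal solution is feasible and nondecreasing throughout the execution.

**CLAIM 8** (primal feasibility). *Initially and after every iteration, $r_i\le e^\mu$ for all $i$, and the vector $\hat y_j=e^{-8\mu\ell(j)}y_j$ is feasible. Moreover, $y_j\le R$ for all $j$ and $\sum_is_i\le R$.*

*Proof.* Suppose all loads are at most $e^\mu$, as they are initially. Since $t\le1+\mu$, the vector $y$ is $(e^{8\mu},0)$-relaxed. By Fact 5, $\hat y$ is feasible. By Fact 6, $y_j\le e^{8\mu d}\Lambda^d$.

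Both now and after one more iteration we therefore have $y_j\le2\Lambda^d$. Hence $c^Ty$ and $\sum_is_i$ are each at most $5\gamma^2\Lambda^d\le R/10$. Since $b^Tx^\tau\ge0$, inequality (2) gives $\Phi\le R$ after that iteration. By (1),
$$r_i^p\le\frac{(p+1)\Phi}{a_i}\le R^5\le e^{\mu p}.$$
This completes the induction. □

**CLAIM 9** (dual feasibility). *The vector $\hat x$ is dual feasible.*

*Proof.* Fix a variable $j$ of level $\ell$. Since $y_j$ stays in $[R^{-3},R]$, it is profitable in at most $U=4L/\delta_\ell$ iterations. Put $W=1/(2p\delta_{\ell+1})$. The parameters were chosen so that
$$U\le\frac{\mu S}2,\qquad \frac{2U}W=\frac{16Lp}H=\frac\mu2.\tag{3}$$

Let $i$ be a row that $j$ supplies. All its consumers have level at least $\ell+1$. Thus $a_i$ grows by a factor of at most $e^{\delta_{\ell+1}}$ per iteration, while $s_i$ never decreases. Consequently,
$$x_i^\tau\le e^{\mu+1/2}x_i^{\tau'}\le2x_i^{\tau'}\qquad\text{whenever }0\le\tau-\tau'\le W.$$
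The same inequality holds for $G_j$.

If $\tau\ge W$, we average it over the at least $W$ admissible values of $\tau'$. If $\tau<W$, we take $\tau'=0$ and use (1). In either case,
$$G_j(x^\tau)\le\frac{2S}WG_j(\bar x)+2\gamma^2\xi.$$
Together with (3), this gives
$$\frac1S\sum_{\tau:\ j\text{ profitable}}\bigl(c_j+G_j(x^\tau)\bigr)\le\frac\mu2\bigl(c_j+G_j(\bar x)\bigr)+\mu\gamma^2\xi.$$
In every other iteration, $C_j(x^\tau)\ge e^\mu(c_j+G_j(x^\tau))$. Costs are nonnegative, so
$$C_j(\bar x)\ge e^\mu\Bigl[\bigl(1-\tfrac\mu2\bigr)\bigl(c_j+G_j(\bar x)\bigr)-\mu\gamma^2\xi\Bigr]\ge c_j+G_j(\bar x)-\gamma^2\xi.$$

It remains to account for the correction $w=\hat x-\bar x$. Variable $j$ consumes a row with $\lambda(i)\le\ell$, so $C_j(w)\ge\gamma^3\Lambda^{d-\ell}\xi$. Every row it supplies has $\lambda(i)\ge\ell+1$, so $G_j(w)\le\gamma^2\Lambda^{d-\ell}\xi$. Hence $C_j(w)-G_j(w)\ge\gamma^2\xi$, which covers the deficit. □

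### 2.5. Proof of a $(1+\epsilon)$ approximation ratio

**CLAIM 10.** $b^T\hat x\le(1+\epsilon)c^T\hat y$.

*Proof.* At termination, (2) and Claim 8 give $b^T\bar x\le c^Ty+2\xi R$. The correction costs $b^Tw\le\gamma^2\Lambda^d\xi\le\xi R$. Therefore
$$b^T\hat x\le e^{8\mu d}c^T\hat y+3R^{-4}.$$
By Claim 9, weak duality, and Fact 6, $b^T\hat x\ge\mathrm{OPT}\ge1/R$. It follows that $(1-3R^{-3})\,b^T\hat x\le e^{0.08\epsilon}c^T\hat y$. Since $3R^{-3}\le\epsilon/10$, the claim follows. □

### 2.6. Running time

We have $S=\lceil H^d/(4\mu)\rceil$, $H=O((L/\mu)^2)$, and $L/\mu=O(d^2\log\gamma/\epsilon)$. Thus $O(S+d)$ is within the bound of Theorem 1 for a suitable constant $C$.

An iteration takes $O(N)$ arithmetic operations and $O(\log N)$ parallel time, counting exponentials and logarithms as single operations. For fixed $d$ and $\epsilon$ and polynomial $\gamma$, Figure 1 is therefore also a parallel algorithm with polylogarithmic time and nearly linear work.

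## 3. The distributed model

We use the network of [3]. There is a *primal agent* for each variable and a *dual agent* for each row. Agents $i$ and $j$ are adjacent when $a_{ij}\ne0$. Each agent has an identifier, knows its incident entries of $A$ and its own entry of $b$ or $c$, and outputs its own variable. Rounds are synchronous, local computation is unrestricted, and we count rounds in the worst case.

In the *broadcast model*, which is that of [3], an agent sends one $B$-bit message per round to all of its neighbors.

The *strong model* gives the agents more power:

- An agent may send a different $B$-bit message to each neighbor.
- All agents know $A$ and $c$ in full and share random bits.
- In each round, every agent may submit a $B$-bit integer, and all agents learn the sum or the maximum of these integers.

This model can simulate, in $O(1)$ rounds per operation, any method that works at $B$-bit precision using products with $A^\pm$ and their transposes, coordinatewise operations, and global sums and maxima. Theorem 2 therefore also bounds the number of steps of such methods.

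### 3.1. The distributed approximation algorithm

*Proof of Theorem 1.* The agents first compute levels. The level of $j$ is one more than the largest level of a supplier of a row that $j$ consumes, or 1 if there is no such supplier. This takes $O(d)$ rounds with messages of $O(1+\log d)$ bits. Afterward, each dual agent knows the levels, and hence the initial values, of its neighbors.

Each iteration of Figure 1 takes two rounds. First, every dual agent broadcasts the integer $\mu^{-1}\ln x_i^\tau$. By (1) and Claim 8, $R^{-4}\le r_i\le e^\mu$, so this integer has $O(\log H)$ bits. Then every primal agent broadcasts one bit saying whether it was profitable. From these bits, each dual agent knows its neighbors' values exactly. The clock is determined by the round number.

The execution is thus identical to the centralized one. The theorem follows from Claims 8–10 and section 2.6. □

### 3.2. Messages of unbounded size

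We average the solutions of local subprograms, as is done in [10, 11] for nonnegative matrices. The weights decay exponentially with distance, in the spirit of [14].

*Proof of Theorem 4.* For part 1, put $\beta=\mu/6$, $D=\lceil6\ln Z/\beta\rceil$, and $\zeta=Z^{-6}$. For agents $v$ and $g$, let $w_v(g)=e^{-\beta\,\mathrm{dist}(v,g)}$ if their distance is at most $D$, and let $w_v(g)=0$ otherwise. Define
$$\sigma(g)=\sum_vw_v(g)\ge1,\qquad\theta_v(g)=w_v(g)/\sigma(g).$$

If $g$ and $g'$ are adjacent, then $w_v(g)\le e^\beta w_v(g')+\zeta$, and symmetrically. Summing over $v$ and using $Z\zeta\le\beta$ gives $\sigma(g')\le e^{2\beta}\sigma(g)$. Hence
$$\theta_v(g)\le e^{3\beta}\theta_v(g')+\zeta.\tag{4}$$

Agent $v$ computes a vector $y^v\in[0,Z]^n$ that maximizes $\sum_j\theta_v(j)c_jy_j$ subject to the rows within distance $D$ of $v$. Variables at distance greater than $D+1$ play no role and are set to zero. Agent $j$ outputs $y_j=\sum_v\theta_v(j)y_j^v$. All of this takes $O(D)$ rounds.

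An optimal solution $y^*\in[0,Z]^n$ is feasible for every local program. Therefore
$$c^Ty=\sum_v\sum_j\theta_v(j)c_jy_j^v\ge\sum_v\sum_j\theta_v(j)c_jy_j^*=\mathrm{OPT}.$$
The vector $y^v$ satisfies row $i$ whenever $\theta_v(i)>0$. Applying (4) twice,
$$\begin{aligned}(A^+y+b^-)_i&\le e^{3\beta}\sum_v\theta_v(i)(A^+y^v+b^-)_i+Z^4\zeta\\&\le e^{3\beta}\sum_v\theta_v(i)(A^-y^v+b^+)_i+Z^4\zeta\\&\le e^{6\beta}(A^-y+b^+)_i+3Z^4\zeta.\end{aligned}$$
Since $3Z^4\zeta\le1/Z$, this proves part 1.

For part 2, take $\mu$ and $R$ from section 2.2 and apply part 1 with $Z=R^2$. By Fact 5, the vector $y'_j=e^{-\mu\ell(j)}y_j$ violates each row by at most $R^{-2}$. By Fact 6, $(y'+u/R)/(1+1/R)$ is feasible. Its value is at least $e^{-\mu d}\,\mathrm{OPT}/(1+1/R)\ge\mathrm{OPT}/(1+\epsilon)$. □

## 4. The lower bound

### 4.1. Pointer chasing

Call the $M=2^h$ strings in $\{0,1\}^h$ *states*. Alice holds a map $f_A$ from states to states, and Bob holds a map $f_B$. Put $f_s=f_A$ for odd $s$ and $f_s=f_B$ for even $s$. Starting from $z_0=0^h$, define $z_s=f_s(z_{s-1})$. The goal is to compute the parity of the bits of $z_T$. We use the following published result.

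**FACT 11** (Nisan and Wigderson [17]). *There are absolute constants $c_0,c_1>0$ with the following property. Suppose a public-coin protocol uses at most $T-1$ messages, and on every input its last message is the parity of $z_T$ with probability at least $2/3$. Then it sends at least $c_0M/T^2-c_1T\log M$ bits in the worst case.*

Given the parameters of Theorem 2, set
$$h=\lceil11\log_2(\alpha BT)\rceil+h_0,$$
where $h_0$ is a sufficiently large absolute constant. Choose a prime $Q$ with
$$7\alpha h^2T^3<Q\le14\alpha h^2T^3.$$

### 4.2. Description of the program

**Codewords.** For a state $v$ and a bit $\beta$, take the polynomial over $\mathbb F_Q$ whose $h+1$ coefficients are the bits of $(v,\beta)$. Let $W(v,\beta)\subseteq\mathbb F_Q^2$ be its graph. Each of these sets has $Q$ points, and two distinct ones share at most $h$ points. Let $F$ be their union.

**Input rows.** For each step $s\in\{1,\dots,T\}$, bit position $k\in\{1,\dots,h\}$, and point $e\in F$, there is a variable $q(s,k,e)$. For each $(s,k,v,\beta)$ there is a row
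$$\sum_{e\in W(v,\beta)}q(s,k,e)\le\begin{cases}Q&\text{if }\beta\text{ is bit }k\text{ of }f_s(v),\\h&\text{otherwise.}\end{cases}\tag{5}$$
These capacities are the only data that depend on $f_A$ and $f_B$.

**Intervals and traces.** Divide the $T=K^{2d-3}$ steps recursively into $K$ equal consecutive parts. An interval of *height* $\nu\in\{1,\dots,2d-3\}$ has $K^\nu$ steps. Its parts are denoted $I_1,\dots,I_K$. They are single steps when $\nu=1$.

A *trace* at an interval $I$ is any tuple $\pi=(u_0,\dots,u_K)$ of states. It should be read as a guess of the states at the $K+1$ boundaries of the parts of $I$. It *starts* at $u_0$ and *ends* at $u_K$. A trace at $I_r$ *contradicts* $\pi$ if it starts at $u_{r-1}$ and does not end at $u_r$.

Each trace at an interval of odd height is a variable $y(I,\pi)$. Each trace at an interval of even height is a row, defined in (7) below.

**Link rows.** Let $I$ have height 1, and let $s$ be its $r$th step. For each $k$ and each $e\in F$ there is a row
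$$\sum_{\pi:\ e\in W(u_{r-1},\ \text{bit }k\text{ of }u_r)}y(I,\pi)\le q(s,k,e).\tag{6}$$

**Trace rows.** Let $I$ have even height. Since $2d-3$ is odd, $I$ is a part of some interval $J$. For each trace $\pi$ at $I$ there is a row
$$\sum_{\pi'\text{ at }J:\ \pi\text{ contradicts }\pi'}y(J,\pi')\ \le\ \sum_{r=1}^K\ \sum_{\pi''\text{ at }I_r:\ \pi''\text{ contradicts }\pi}y(I_r,\pi'').\tag{7}$$
In words, a trace can carry weight only if every objection to it is itself refuted one level further down.

**Objective.** Maximize the sum of $y(I,\pi)$ over the traces at the root interval that start at $z_0$ and end at a state of odd parity.

Give the variables $q$ level 1, and give the variables at height $\nu$ level $(\nu+3)/2$. This shows that the program has depth $d$. Every variable consumes some row, and every row has a consumer. The rows (5) have positive capacity, and the rows (6) and (7) have suppliers. Since $N\ge Q$, the program is in standard form with bound $N$.

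There are fewer than $T$ intervals, each with $M^{K+1}$ traces, and at most $Th(2Q^2+2M)$ other agents. Our choice of $h$ gives $ThQ^2\le M$. Hence $N\le M^{O(K)}=(\alpha BT)^{O(K)}$.

### 4.3. Analysis of the program

Let $\pi^*(I)$ be the *true* trace at $I$, formed by the states $z_s$ at the boundaries of its parts. Call a trace at $I$ *false* if it has the same start as $\pi^*(I)$ but a different end. We use two observations.

**(a)** A trace at $I_r$ contradicts $\pi^*(I)$ exactly when it is false.

**(b)** If $I$ has height at least 2, then every false trace at $I$ is contradicted by some $\pi^*(I_r)$. Indeed, take the first $r$ for which $u_r$ differs from the corresponding state of $\pi^*(I)$.

**LEMMA 12.** *If $z_T$ has odd parity, then $\mathrm{OPT}\ge1$.*

*Proof.* Set $y(I,\pi^*(I))=1$ at every interval of odd height. Set $q(s,k,e)=1$ for all $e\in W(z_{s-1},\text{bit }k\text{ of }z_s)$. Set all other variables to zero. The objective value is 1, and the rows (6) hold with equality.

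For each $(s,k)$, the row (5) of the chosen codeword has capacity $Q$. Every other codeword meets it in at most $h$ points, so all rows (5) hold.

By (a), the left side of (7) is 1 if $\pi$ is false, and 0 otherwise. In the first case, the right side is at least 1 by (b). □

The converse must control the total weight of a very large number of false traces. This is possible because all false traces at an interval compete for a few rows.

**LEMMA 13.** *If $z_T$ has even parity, then every $(2,1/N)$-relaxed solution has value less than $1/\alpha$.*

*Proof.* Fix such a solution, and put $\eta=1/N\le1/Q$. If $I$ has odd height, let $E(I)$ be the total weight of its false traces. If $I$ has even height, let $E(I)$ be the left side of row (7) for the trace $\pi^*(I)$. We prove by induction that at height $\nu$,
$$E(I)\le(3K)^{\nu-1}\,\frac{7h^2K}Q.\tag{8}$$

Let $I$ have height 1, let $s$ be its $r$th step, and let $\beta$ be the complement of bit $k$ of $z_s$. Let $P(s,k)$ be the total weight of the traces at $I$ in which $u_{r-1}=z_{s-1}$ and bit $k$ of $u_r$ equals $\beta$. For each $e\in W(z_{s-1},\beta)$, row (6) gives $P(s,k)\le2q(s,k,e)+\eta$. The row (5) for this codeword has capacity $h$. Summing over its $Q$ points,
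$$Q\cdot P(s,k)\le2(2h+\eta)+Q\eta\le7h.$$
Every false trace is counted in some $P(s,k)$, namely at its first wrong state. There are $Kh$ pairs $(s,k)$, which proves (8) for $\nu=1$.

If $I$ has even height, then by (a) the right side of row (7) for $\pi^*(I)$ equals $\sum_rE(I_r)$. Thus
$$E(I)\le2\sum_rE(I_r)+\eta.$$
If $I$ has odd height at least 3, then by (b) every false trace at $I$ appears on the left side of the row for some $\pi^*(I_r)$. Thus
$$E(I)\le\sum_rE(I_r).$$
Since $\eta\le1/Q$, both cases give (8).

When $z_T$ has even parity, every trace in the objective is false. Applying (8) at the root and using $3^{2d-4}\le T^2$, we see that the value is at most $7h^2T^3/Q<1/\alpha$. □

### 4.4. Proof of Theorem 2

Suppose an algorithm as in the theorem takes $r<T/4$ rounds in the strong model. We turn it into a protocol for pointer chasing.

Bob simulates the rows (5) and the variables $q(s,k,e)$ for all even $s$. Alice simulates every other agent. Each player knows the inputs of the agents that he or she simulates.

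A variable $q(s,k,e)$ is adjacent only to input rows with the same $(s,k)$ and to a single link row. Hence at most $ThQ^2$ edges join the two sides. To simulate a round, each player sends the other the messages on these edges, together with his or her partial sum or maximum. The latter takes $O(B+\log N)$ bits, and $\log N=O(Kh)=O(Th)$. A round therefore costs two messages and $O(BThQ^2)$ bits.

Alice simulates all variables in the objective. At the end, she announces odd parity if their sum is at least $1/\alpha$, and even parity otherwise. By Lemmas 12 and 13, she is correct with probability at least $2/3$.

The protocol uses $2r+1\le T-1$ messages, and its length is
$$O(BT^2hQ^2)=O(\alpha^2BT^8h^5).$$
On the other hand,
$$\frac{M/T^2}{\alpha^2BT^8h^5}\ge\frac{2^{h_0}\,\alpha BT}{h^5},$$
and the right side tends to infinity with $h_0$, uniformly in $\alpha$, $B$, and $T$. For a sufficiently large constant $h_0$, the protocol is therefore shorter than $c_0M/T^2-c_1T\log M$. This contradicts Fact 11. □

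## 5. Discussion

With short messages, each level of production multiplies the round complexity of linear programming by roughly $\log^2N$. Polylogarithmically many rounds suffice at every constant depth, and polynomially many are required at logarithmic depth.

Three questions remain. First, the exponents $2d-3$ and $2d$ do not coincide, because our construction spends three layers on its inputs and its narrow cut. Second, our upper bound contains a factor $\epsilon^{-O(d)}$, and we do not know whether a fixed power of $1/\epsilon$ suffices. Third, Theorem 2 concerns algorithms that communicate along the nonzero entries of the matrix and through a few global aggregates. It does not decide whether an unrestricted parallel algorithm can approximate programs of logarithmic depth in polylogarithmic time.
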